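# The Critical Stepsize of Selector-Anchored Diffusion with Local Innovation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selector-Anchored Diffusion with Local Innovation (D+LI) lets $N$ agents run projected gradient descent on a coupled potential, with $T$ communication rounds per gradient step. Fernandes and Silva proved finite-length convergence under a timescale-separation condition. On slow networks it restricts the stepsize to order $(1-\sigma^T)^3/(\sqrt N L_{\rm blk})$, where $\sigma$ is the inner contraction factor and $L_{\rm blk}$ is the blockwise Lipschitz constant. Under the same assumptions, we prove convergence for every stepsize up to $2(1-\sigma^T)/(5L_g)$, where $L_g$ is the Lipschitz constant of the gradient. We then determine the critical stepsize $\eta^\star$. For lazy diffusion weights and $\rho$-weakly convex potentials, $1/\eta^\star$ is within absolute constant factors of $L_g+\rho\tau/T$ on every connected graph and for every $T$. Here $\tau$ is a random-walk hitting time. On vertex-transitive graphs, the coefficient of $\rho\tau/T$ is asymptotically exactly one. In particular, convex potentials need no timescale separation: one round and the stepsize $1/(20L_g)$ suffice on every graph.

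**Keywords:** Vector assembly, critical stepsize, hitting time, weak convexity, Kurdyka–Łojasiewicz (KL) convergence.

## I. Introduction

An agent that controls one block of a decision vector usually needs the other blocks to evaluate its partial gradient. D+LI [1] supplies them through local replicas, which diffuse over the network and are corrected by the owner of each block. With finitely many rounds per gradient step, the replicas lag behind the decisions. We ask how large the stepsize can be before this lag destroys convergence. For lazy weights, the answer is that the network matters only through the negative curvature of the potential, multiplied by a hitting time.

### A. Related Work and Positioning

The closest result is Theorem 4 of Fernandes and Silva [1]. With $\vartheta=\sigma^T/(1-\sigma^T)$, its hypotheses force
$$\eta^{-1}>L_g/2+\sqrt N L_{\rm blk}\max\{\vartheta,2\vartheta^3\}$$
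(Appendix I). The summed-absorption corollary of [1] needs only the term $\sqrt NL_{\rm blk}\vartheta$, but it gives square-summable increments rather than finite length. A factor $\sqrt N$ also appears for partially asynchronous block methods: Zhou et al. [2] require $\eta^{-1}>L_g(1+2\sqrt N s)$ for delays bounded by $s$.

Consensus estimates of a joint decision are standard in Nash equilibrium seeking [3]–[6], usually under monotonicity assumptions and network-dependent tuning. Tight stepsize bounds have been studied for decentralized gradient descent on a shared variable [7], [8], which is a different iteration. We know of no earlier matching bounds for D+LI.

Several of our tools come from elsewhere. Passivity is used for equilibrium seeking in [4], and a sum of objective values over local copies enters the Lyapunov function of [7]. The Green-function estimates and the contraction of Dirichlet forms under Lipschitz maps are classical; see [9] for background. The graph quantity in our lower bound is a rescaled maximum variance in the sense of [10]. The final step from descent to finite length adapts the KL argument of [11], [12].

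This paper proves three results.

- Under the assumptions of [1], both the cubic dependence on $\vartheta$ and the factor $\sqrt N$ can be removed. The new condition is weaker for every choice of the data (Theorem 1).
- The hitting time need only be multiplied by the weak-convexity modulus $\rho$, rather than by $L_g$ (Theorem 2).
- Quadratic potentials with periodic trajectories give matching lower bounds on every graph with lazy weights (Theorem 3, Corollary 1).

## II. Problem Formulation

There are $N\ge2$ agents. Agent $i$ owns the block $u_i\in\mathbb R^{d_i}$, $d_i\ge1$, of a vector $u\in\mathbb R^d$. The selector $\mathbf E_i$ is the block column of $I_d$ with $\mathbf E_i^\top u=u_i$.

**Assumption 1 (Network).** The graph is undirected and connected, with Laplacian $L$, neighbor sets $\mathcal N_i$ and maximum degree $d_{\max}$. The diffusion matrix is $W=I_N-\alpha L$, where $0<\alpha<1/\lambda_N(L)$.

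We call the weights *lazy* if, in addition, $\alpha d_{\max}\le1/2$.

**Assumption 2 (Potential).** The set $\mathcal U=\prod_i\mathcal U_i$ is nonempty, compact, convex and semi-algebraic. The function $F:\mathbb R^d\to\mathbb R$ is $C^1$ and semi-algebraic. On $\mathcal U$, the map $g=\nabla F$ is $L_g$-Lipschitz and each $g_i=\mathbf E_i^\top g$ is $L_{\rm blk}$-Lipschitz, with $L_g,L_{\rm blk}>0$.

These are the standing assumptions of [1, Theorem 4]. We also fix $\rho\in[0,L_g]$ such that $F+\frac\rho2\|\cdot\|^2$ is convex on $\mathcal U$. This is no restriction, since $\rho=L_g$ always qualifies. A point $u\in\mathcal U$ is *stationary* if $0\in g(u)+N_{\mathcal U}(u)$.

## III. The D+LI Dynamics

### A. Definitions

Norms are Euclidean, and $\|x\|_A^2=x^\top Ax$ for $A\succeq0$. A superscript $T$ on a matrix or scalar is a power. Put
$$\mathbf H=\mathbf 1_N\otimes I_d,\qquad \mathbf L=\alpha L\otimes I_d,\qquad \mathbf P=\operatorname{blkdiag}(\mathbf E_i\mathbf E_i^\top),\qquad \mathbf K=\mathbf L+\mathbf P .$$
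Then
$$\mathbf H^\top\mathbf H=NI,\qquad \mathbf{LH}=0,\qquad \mathbf H^\top\mathbf{PH}=I,\qquad \mathbf{PHH}^\top\mathbf P=\mathbf P. \tag{1}$$
For $\mathbf x=\operatorname{col}(x_1,\dots,x_N)\in\mathbb R^{Nd}$, write $x_{ij}=\mathbf E_j^\top x_i$. Thus $\mathbf H^\top\mathbf{Px}=\operatorname{col}(x_{jj})$, and $\|\mathbf x\|_{\mathbf L}^2=\alpha\sum_{\{i,l\}}\|x_i-x_l\|^2$, summed over edges.

Let $\chi_j$ be the $j$th unit vector of $\mathbb R^N$. On each coordinate owned by agent $j$, the matrix $\mathbf K$ acts as $K_j=\alpha L+\chi_j\chi_j^\top$.

### B. Update Law

Fix $\eta>0$, an integer $T\ge1$, $u^0\in\mathcal U$ and $\mathbf s^{0,0}\in\mathbb R^{Nd}$. For $t=0,\dots,T-1$, the scheme of [1] performs
$$s_i^{k,t+1}=s_i^{k,t}-\alpha\sum_{l\in\mathcal N_i}(s_i^{k,t}-s_l^{k,t})+\mathbf E_i(u_i^k-\mathbf E_i^\top s_i^{k,t}).$$
It then sets $\mathbf s^{k+1,0}=\mathbf s^{k,T}=:\mathbf s^k$ and
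$$y_i^k=\operatorname{proj}_{\mathcal U}(s_i^k),\qquad \hat g^k=\sum_i\mathbf E_ig_i(y_i^k),\qquad u^{k+1}=\operatorname{proj}_{\mathcal U}(u^k-\eta\hat g^k). \tag{2}$$
Let $\Delta u^k=u^{k+1}-u^k$, $\mathbf e^k=\mathbf s^k-\mathbf Hu^k$ and $\mathbf B=(I-\mathbf K)^T$. The inner loop gives
$$\mathbf e^{k+1}=\mathbf B(\mathbf s^k-\mathbf Hu^{k+1})=\mathbf B(\mathbf e^k-\mathbf H\Delta u^k). \tag{3}$$
The mismatch $\delta^k=\hat g^k-g(u^k)$ satisfies $\|\delta^k\|\le L_{\rm blk}\|\mathbf e^k\|$. Together with the optimality condition of the projection, this yields
$$\nu^k:=-\eta^{-1}\Delta u^k-\hat g^k\in N_{\mathcal U}(u^{k+1}),\qquad \|g(u^{k+1})+\nu^k\|\le(L_g+\eta^{-1})\|\Delta u^k\|+L_{\rm blk}\|\mathbf e^k\|. \tag{4}$$

### C. Critical Stepsize

We say that a trajectory $\xi^k=(u^k,\mathbf s^{k,0})$ is *convergent* if it satisfies the conclusions of [1, Theorem 4]:

1. $\sum_k\|\xi^{k+1}-\xi^k\|<\infty$, so that $\xi^k\to(u^\star,\mathbf s^\star)$;
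2. $u^\star$ is stationary;
3. $\mathbf s^\star=\mathbf Hu^\star$.

Fix the graph, $\alpha$, $T$, $L_g$ and $\rho$. Call $\eta$ *safe* if every trajectory of every problem with these constants, in any block dimensions, is convergent. The *critical stepsize* $\eta^\star$ is the supremum of the safe stepsizes.

For $0<c\le1$, replacing $(F,\eta)$ by $(cF,\eta/c)$ preserves both the trajectories and the class of problems. Hence every $\eta<\eta^\star$ is safe.

## IV. Stability and Gain Analysis

### A. Hitting Times and the Grounded Spectrum

Let $G=(\alpha L)^\dagger$ and define
$$t_{ij}=N(G_{jj}-G_{ij}),\qquad \tau=N\max_jG_{jj},\qquad \underline\tau=\max_p\sum_{i,j}p_ip_jt_{ij},$$
where $p$ ranges over probability vectors. For the random walk with transition matrix $W$, the number $t_{ij}$ is the mean hitting time of $j$ from $i$. Thus $\tau$ is the largest mean hitting time from a uniform start. We also use
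$$\sigma=\|I-\mathbf K\|,\qquad \vartheta=\frac{\sigma^T}{1-\sigma^T},\qquad q=\sqrt{\alpha d_{\max}},\qquad \kappa=\frac{1+q}{1-q}.$$

**Lemma 1 (Grounded spectrum).** Under Assumption 1:

- (a) $\operatorname{spec}\mathbf K\subset(0,1+q]$ and $q^2\le1-1/N$. In particular, $\sigma<1$.
- (b) $N+\tau\le(1-\sigma)^{-1}\le N+2\tau\le4\tau$.
- (c) $\tau/4\le\underline\tau\le\tau$. If $G$ has constant diagonal, then $\underline\tau=\tau=\operatorname{tr}G$.

### B. Gradient Mismatch

The bound $\|\delta^k\|\le L_{\rm blk}\|\mathbf e^k\|$ treats the $N$ gradient errors as unrelated. They are, however, values of a single Lipschitz map at points that vary slowly over the graph. Using this removes the factor $\sqrt N$.

Let $|\mathbf B|=(\mathbf B^2)^{1/2}$, $\mathbf R=(I-|\mathbf B|)^{-1}$ and
$$M=\min\{\sqrt6\,L_g,\ \sqrt N\,L_{\rm blk}\}.$$

**Lemma 2 (Mismatch gain).** Under Assumptions 1 and 2, there is a matrix $\Omega\succ0$, which is a function of $\mathbf K$, such that
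$$\|\delta^k\|^2\le\|\mathbf e^k\|_\Omega^2\le M^2\vartheta^2\|\Delta u^k\|^2+\|\mathbf e^k\|^2_{\Omega\mathbf R}-\|\mathbf e^{k+1}\|^2_{\Omega\mathbf R}. \tag{5}$$

### C. Feasible Reference Replicas

To exploit curvature, we will sum $F$ over replicas. The actual replicas may leave $\mathcal U$, so we compare them with auxiliary ones that do not. These are used only in the analysis.

Put $\mathbf x^0=\mathbf Hu^0$. Given $\mathbf x^k$, solve
$$\dot{\mathbf x}(t)=-\mathbf K\big(\mathbf x(t)-\mathbf Hu^{k+1}\big),\qquad \mathbf x(0)=\mathbf x^k, \tag{6}$$
and set $\mathbf x^{k+1}=\mathbf x(T)$ and $\hat{\mathbf x}^k=\frac1T\int_0^T\mathbf x(t)\,dt$. Define
$$\mathbf v^k=\mathbf x^{k+1}-\mathbf x^k,\quad \mathbf v^{-1}=0,\quad \mathbf w^k=\mathbf s^k-\mathbf x^k,\quad \Phi=(e^{T\mathbf K}-I)^{-1},\quad \Pi=I-\tfrac1N\mathbf{HH}^\top,$$
$$A_k=\Big(\|\mathbf v^k\|^2+\tfrac12\|\mathbf v^k-\mathbf v^{k-1}\|_\Phi^2\Big)^{1/2},\qquad X_k=\sqrt T\,\|\hat{\mathbf x}^k\|_{\mathbf L},\qquad Y_k=\sqrt T\,\|\mathbf y^k-\hat{\mathbf x}^k\|_{\mathbf L}.$$

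**Lemma 3 (Reference estimates).** Under Assumptions 1 and 2, $\mathbf x^k,\hat{\mathbf x}^k\in\mathcal U^N$ for all $k$, and
$$\langle\mathbf H\Delta u^k,\mathbf v^k\rangle=A_k^2+\tfrac12\|\mathbf v^k\|_\Phi^2-\tfrac12\|\mathbf v^{k-1}\|_\Phi^2, \tag{7}$$
$$\|\mathbf w^k\|^2\le(\kappa/T)^2A_k^2+\|\mathbf w^k\|_{\mathbf R}^2-\|\mathbf w^{k+1}\|_{\mathbf R}^2, \tag{8}$$
$$X_k^2\le(1+\tau/T)A_k^2+\|\Pi\mathbf x^k\|^2-\|\Pi\mathbf x^{k+1}\|^2, \tag{9}$$
$$Y_k\le\sqrt2\,A_k+\sqrt T\,\|\mathbf w^k\|. \tag{10}$$

Appendix II proves Lemmas 1–3.

## V. KL-Based Convergence

The following criterion applies the Łojasiewicz inequality only to $F$ on $\mathcal U$. The Lyapunov function itself need not satisfy a relative-error condition.

**Lemma 4 (Convergence criterion).** Let Assumptions 1 and 2 hold. Suppose that a real sequence $V_k$ is bounded below and that $D_k=V_k-V_{k+1}$ satisfies, for some $C>0$ and all $k$,
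$$\|\Delta u^k\|^2+\|\mathbf e^k\|^2+|V_k-F(u^{k+1})|\le CD_k. \tag{11}$$
Then the trajectory is convergent.

**Theorem 1 (General potentials).** Under Assumptions 1 and 2, every trajectory is convergent if
$$\frac1\eta>\frac{L_g}2+\min\{\sqrt6\,L_g,\sqrt N\,L_{\rm blk}\}\,\frac{\sigma^T}{1-\sigma^T}. \tag{12}$$
In particular, $\eta\le2(1-\sigma^T)/(5L_g)$ suffices.

**Theorem 2 (Weakly convex potentials).** Let $\beta=\sqrt2+\kappa/\sqrt T$. Under Assumptions 1 and 2, every trajectory is convergent if
$$\frac1\eta>\Lambda:=L_g\Big(\frac12+\frac\kappa T+\frac{\beta^2}4\Big)+\rho\Big(\sqrt{1+\frac\tau T}+\frac\beta2\Big)^2. \tag{13}$$

For Theorem 1, the Lyapunov function is $F(u^k)$ plus the storage term in (5). For Theorem 2, it is built on $\sum_iF(x_i^k)$. To leading order, diffusion can increase this sum only through negative curvature, while the innovation is dissipative by (7). Appendix III contains the full proofs.

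## VI. Sharpness

**Theorem 3 (Periodic trajectories).** Under Assumption 1, for all $T\ge1$ and $0\le\rho\le L_g$,
$$\frac1{\eta^\star}\ge\max\Big\{\frac{1-q}4L_g,\ \ \rho\Big(\frac{\underline\tau}T-2\kappa\sqrt{\frac\tau T}\Big)\Big\}. \tag{14}$$
For $T=1$, we also have $1/\eta^\star\ge\rho\underline\tau$. If $1/\eta$ is smaller than one of these bounds, then some quadratic potential in the class, with all $d_i\le2$, has a nonconstant periodic trajectory.

Appendix IV gives the constructions. Combining the three theorems determines the critical stepsize.

**Corollary 1 (Critical stepsize).** Let Assumption 1 hold with lazy weights, and let $T\ge1$. All constants below are absolute.

1. **Every graph.** There are $c,C>0$ such that
$$c\,(L_g+\rho\tau/T)\le1/\eta^\star\le C\,(L_g+\rho\tau/T).$$
2. **Exact leading term.** If $G$ has constant diagonal, as on any vertex-transitive graph, then
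$$\frac1{\eta^\star}=\frac{\rho\tau}T+O\Big(L_g+\rho\sqrt{\tau/T}\Big),\qquad \tau=\sum_{i=2}^N\frac1{\alpha\lambda_i(L)}.$$
3. **Convex potentials.** If $\rho=0$, every $\eta\le1/(20L_g)$ is safe.

Without laziness, $L_g\tau/4\le1/\eta^\star\le10L_g\tau$ when $T=1$ and $\rho=L_g$.

*Proof.* Laziness gives $q\le2^{-1/2}$ and $\kappa\le3+2\sqrt2$. Hence $\Lambda=\rho\tau/T+O(L_g+\rho\sqrt{\tau/T})$, which proves the upper bounds in items 1 and 2.

The lower bound in item 2 follows from (14) and Lemma 1(c). On a general graph, $\underline\tau\ge\tau/4$ shows that the second entry of (14) is at least $\rho\tau/(8T)-8\kappa^2L_g$. Combining this with the first entry proves item 1. For $\rho=0$ we have $\Lambda<19.5L_g$, which is item 3.

The last claim follows from Theorems 1 and 3 and Lemma 1(b), (c). $\square$

**Remark 1 (Role of laziness).** Item 3 fails without some restriction on $\alpha$. On the complete graph with $T=1$, the convex example of Appendix IV has a two-cycle at a stepsize tending to $2/((2N-1)L_g)$ as $\alpha\uparrow1/N$.

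## VII. Numerical Examples

These examples evaluate the bounds and involve no simulation.

### A. The Four-Agent Feeder

Experiment B of [1] has $N=4$, $\sigma=0.901227$ and $L_g=L_{\rm blk}=106.6882$. For $T=1$, the hypotheses of [1, Theorem 4] force $1/\eta>3000L_g$, whereas (12) holds once $1/\eta\ge19L_g$. The stepsize $0.003$, certified there with $T=15$, satisfies (12) for every $T\ge6$.

### B. Cycles

Take the $N$-cycle with $\alpha=1/5$, $T=1$ and fixed $L_{\rm blk}=L_g$. Then $\tau=5(N^2-1)/12$. The condition of [1] requires $\eta=O(N^{-13/2})$. Corollary 1 gives $\eta^\star\sim12/(5\rho N^2)$ for fixed $\rho>0$, and $\eta^\star\ge1/(20L_g)$ for $\rho=0$.

## VIII. Conclusion

With lazy weights, the inverse critical stepsize of D+LI has order $L_g+\rho\tau/T$. A stepsize of the centralized order $1/L_g$ is therefore safe exactly when $T$ is at least of order $\rho\tau/L_g$.

On general graphs, our bounds on the leading term lie between $\rho\underline\tau/T$ and $\rho\tau/T$, a ratio of at most four. The exact constant there remains open. The lower bounds concern worst-case initializations, and we do not claim that the periodic trajectories are attracting.

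## Appendix I: Comparison with the Earlier Condition

Since $(1-\sigma^T)/(1+\sigma^T)=1/(1+2\vartheta)$, the hypotheses of [1, Theorem 4] ask for $\varepsilon,t,\kappa_s>0$ with
$$\frac1\eta>\frac{L_g}2+\frac1{2\varepsilon}+\frac{\kappa_sN}2\Big(1+\frac1t\Big),\qquad \frac{\kappa_s}{1+2\vartheta}>(\varepsilon L_{\rm blk}^2+\kappa_st)\vartheta^2 .$$
The second inequality implies $\kappa_s/\varepsilon>L_{\rm blk}^2\vartheta^2(1+2\vartheta)$ and $1/t>\vartheta^2(1+2\vartheta)$. By the arithmetic–geometric mean inequality, the first then gives
$$\frac1\eta-\frac{L_g}2>\sqrt{N(1+1/t)\kappa_s/\varepsilon}>\sqrt N L_{\rm blk}\,\vartheta\sqrt{1+4\vartheta^4}.$$
Lemma 1(b) gives $\vartheta>0$, so (12) is always strictly weaker.

## Appendix II: Proofs of the Gain Results

### A. Elementary inequalities

For $a\perp\mathbf 1$ and $f\in\mathbb R^N$, Cauchy–Schwarz gives $(a^\top f)^2\le(a^\top Ga)\|f\|_{\alpha L}^2$. Take first $a=\chi_i-\chi_j$. Then take $a=\chi_j-\mathbf 1/N$ in each coordinate owned by $j$, and sum over all coordinates. This yields
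$$(f_i-f_j)^2\le\frac{t_{ij}+t_{ji}}N\|f\|^2_{\alpha L},\qquad \Big\|\mathbf H^\top\mathbf{Pf}-\frac1N\mathbf H^\top\mathbf f\Big\|^2\le\frac\tau N\|\mathbf f\|_{\mathbf L}^2\quad(\mathbf f\in\mathbb R^{Nd}). \tag{15}$$

For scalars with $|b|<1$, convexity gives $(bf+h)^2\le|b|f^2+h^2/(1-|b|)$. Apply this in an eigenbasis of $\mathbf K$. If $\mathbf f^+=\mathbf{Bf}+\mathbf h$ and $\Omega\succeq0$ is a function of $\mathbf K$, then
$$\|\mathbf f\|_\Omega^2\le\|\mathbf{Rh}\|_\Omega^2+\|\mathbf f\|_{\Omega\mathbf R}^2-\|\mathbf f^+\|_{\Omega\mathbf R}^2. \tag{16}$$

Finally, for $0<r<1$ and $a>0$,
$$\frac{(1-r)r^T}{1-r^T}=\frac1{r^{-1}+\dots+r^{-T}}\le\frac rT,\qquad 0\le\frac1a-\frac1{e^a-1}\le\frac12. \tag{17}$$

### B. Proof of Lemma 1

(a) Connectivity gives $K_j\succ0$. Let $K_jx=(1+r)x$ with $r>0$ and $x\ne0$. Then $(W+rI)x=x_j\chi_j$. Since $W\succ0$, we have $x_j\neq0$ and $\chi_j^\top(W+rI)^{-1}\chi_j=1$. Convexity of $w\mapsto1/(w+r)$ on $[0,1]$ gives
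$$1\le\frac{1-W_{jj}}r+\frac{W_{jj}}{1+r},$$
that is, $r^2\le1-W_{jj}\le q^2$. The diagonal entries of $\alpha L\preceq I-\mathbf{11}^\top/N$ give $q^2\le1-1/N$.

(b) Since $G\succeq I-\mathbf{11}^\top/N$, we have $\tau\ge N-1\ge N/2$. Also $\alpha Lt_{\cdot j}=\mathbf 1-N\chi_j$ and $t_{jj}=0$, so
$$K_j^{-1}\mathbf 1=N\mathbf 1+t_{\cdot j}. \tag{18}$$
The Rayleigh quotient of $K_j^{-1}$ at $\mathbf 1$ is therefore $N+NG_{jj}$. This proves the lower bound.

By (15) and Cauchy–Schwarz, $f_i^2\le\big(1+(t_{ij}+t_{ji})/N\big)\|f\|_{K_j}^2$. Moreover,
$$\frac1N\sum_i(t_{ij}+t_{ji})=NG_{jj}+\operatorname{tr}G\le2\tau. \tag{19}$$
Summing over $i$ gives $1/\lambda_{\min}(\mathbf K)\le N+2\tau$. By (a), $1/(2-\lambda_{\max}(\mathbf K))\le1/(1-q)\le2N\le N+2\tau$. These two estimates prove the upper bound.

(c) We have $\sum_{i,j}p_ip_jt_{ij}=N\big(\sum_jp_jG_{jj}-p^\top Gp\big)\le\tau$. The uniform vector gives the value $\operatorname{tr}G$, which equals $\tau$ when the diagonal is constant. By the identity in (19), some pair has $t_{ij}+t_{ji}\ge\tau$. Putting mass $1/2$ on each of $i$ and $j$ gives $\underline\tau\ge\tau/4$. $\square$

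### C. Proof of Lemma 2

By (3) and (16), it suffices to find $\Omega$ such that $\|\delta^k\|\le\|\mathbf e^k\|_\Omega$ and $\|\mathbf{RBH}z\|_\Omega\le M\vartheta\|z\|$ for all $z\in\mathbb R^d$. Note that $\|\mathbf{RB}\|=\vartheta$. If $M=\sqrt NL_{\rm blk}$, then $\Omega=L_{\rm blk}^2I$ works. Otherwise take
$$\Omega=\frac{2L_g^2}N(I+\tau\mathbf K).$$

Let $\mathbf f=\operatorname{col}(g(y_i^k)-g(u^k))$, so that $\delta^k=\mathbf H^\top\mathbf{Pf}$. The map $g\circ\operatorname{proj}_{\mathcal U}$ is $L_g$-Lipschitz. Applying this at each vertex and along each edge gives
$$\|\mathbf f\|\le L_g\|\mathbf e^k\|,\qquad \|\mathbf f\|_{\mathbf L}\le L_g\|\mathbf e^k\|_{\mathbf L}\le L_g\|\mathbf e^k\|_{\mathbf K}.$$
By (15),
$$\|\delta^k\|\le\frac{L_g}{\sqrt N}\big(\|\mathbf e^k\|+\sqrt\tau\|\mathbf e^k\|_{\mathbf K}\big)\le\|\mathbf e^k\|_\Omega .$$

For $\lambda\in\operatorname{spec}\mathbf K$, put $r=|1-\lambda|\le\sigma$ and $\vartheta_\lambda=r^T/(1-r^T)$. By (17), both $\vartheta_\lambda$ and $(1-r)\vartheta_\lambda$ increase with $r$. Hence $\vartheta_\lambda^2\le(1-\sigma)\vartheta^2/(1-r)$.

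If $\lambda\le1$, then $\lambda/(1-r)=1$. If $\lambda>1$, then $\lambda/(1-r)=\lambda^2/(1-r^2)\le N\lambda^2$ by Lemma 1(a). Since $\|\mathbf{KH}z\|=\|z\|$ by (1),
$$\|\mathbf{RBH}z\|_{\mathbf K}^2\le(1-\sigma)\vartheta^2\big(\|\mathbf Hz\|^2+N\|\mathbf{KH}z\|^2\big)=2N(1-\sigma)\vartheta^2\|z\|^2.$$
Lemma 1(b) gives $\tau(1-\sigma)\le1$. Therefore $\|\mathbf{RBH}z\|_\Omega^2\le2L_g^2(1+2)\vartheta^2\|z\|^2$. $\square$

### D. Proof of Lemma 3

*Feasibility.* The matrix $-K_j$ is irreducible with nonnegative off-diagonal entries, so $e^{-tK_j}$ has positive entries for $t>0$. Its row sums are at most one, because $\frac d{dt}e^{-tK_j}\mathbf 1=-e^{-tK_j}\chi_j\le0$. Thus $x_{ij}(t)$ is a convex combination of $x_{1j}^k,\dots,x_{Nj}^k$ and $u_j^{k+1}$. Feasibility follows by induction. We also obtain
$$u_j^{k+1}-\hat x_{jj}^k=\sum_i\pi_{ij}(u_j^{k+1}-x_{ij}^k),\qquad \pi_{ij}:=\frac1T\int_0^T[e^{-tK_j}]_{ji}\,dt>0. \tag{20}$$

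*Proof of (7).* Solving and integrating (6) gives
$$\mathbf x^{k+1}-\mathbf Hu^{k+1}=-\Phi\mathbf v^k,\qquad \hat{\mathbf x}^k-\mathbf Hu^{k+1}=-(T\mathbf K)^{-1}\mathbf v^k. \tag{21}$$
The first identity also holds for $k=-1$. Taking differences,
$$\mathbf H\Delta u^k=\mathbf v^k+\Phi(\mathbf v^k-\mathbf v^{k-1}). \tag{22}$$
Pairing (22) with $\mathbf v^k$ proves (7).

*Proof of (8).* By (21), $\mathbf x^k-\mathbf Hu^{k+1}=-(I+\Phi)\mathbf v^k$. With (3), this gives
$$\mathbf w^{k+1}=\mathbf{Bw}^k+\Gamma\mathbf v^k,\qquad \Gamma=(I-\mathbf B)\Phi-\mathbf B.$$
By (16), it is enough to show $\|\mathbf R\Gamma\|\le\kappa/T$. Fix an eigenvalue $\lambda$ of $\mathbf K$, and put $b=(1-\lambda)^T$ and $\phi=1/(e^{T\lambda}-1)$.

Suppose that $\lambda\le1$. The corresponding eigenvalue of $\mathbf R\Gamma$ is $\phi-b/(1-b)$. Let $f(x)=1/(e^{T/x}-1)$, with $f(0)=0$. Its derivative is $T^{-1}(a/\sinh a)^2\in[0,1/T]$, where $a=T/(2x)$. For $\lambda'=-\log(1-\lambda)\in(0,\infty]$, we have $\lambda\le\lambda'\le\lambda/(1-\lambda)$, so $0\le1/\lambda-1/\lambda'\le1$. Therefore
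$$0\le\phi-\frac b{1-b}=f(1/\lambda)-f(1/\lambda')\le\frac1T. \tag{23}$$

Suppose that $\lambda=1+r$ with $0<r\le q$. Using $\phi\le1/(T(1+r))$ and (17), the eigenvalue of $\mathbf R\Gamma$ has modulus at most
$$\frac{1+r^T}{1-r^T}\,\phi+\frac{r^T}{1-r^T}\le\frac1{T(1-r)}+\frac r{T(1-r)}\le\frac\kappa T .$$

*Proof of (9).* By (1), the second identity in (21) can be written as
$$\mathbf v^k=-T\mathbf L\hat{\mathbf x}^k+\mathbf{PH}z^k,\qquad z^k:=T(u^{k+1}-\mathbf H^\top\mathbf P\hat{\mathbf x}^k)=\mathbf H^\top\mathbf v^k. \tag{24}$$
Pair this with $\Pi\hat{\mathbf x}^k$. Using (15) and $\|z^k\|\le\sqrt N\|\mathbf v^k\|$, we get
$$X_k^2=\langle\mathbf H^\top\mathbf P\Pi\hat{\mathbf x}^k,z^k\rangle-\langle\Pi\hat{\mathbf x}^k,\mathbf v^k\rangle\le\tfrac12X_k^2+\frac\tau{2T}\|\mathbf v^k\|^2-\langle\Pi\hat{\mathbf x}^k,\mathbf v^k\rangle .$$
By (21),
$$\hat{\mathbf x}^k-\tfrac12(\mathbf x^k+\mathbf x^{k+1})=\big(\tfrac12I+\Phi-(T\mathbf K)^{-1}\big)\mathbf v^k.$$
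The matrix on the right has norm at most $1/2$ by (17). Hence
$$-2\langle\Pi\hat{\mathbf x}^k,\mathbf v^k\rangle\le\|\Pi\mathbf x^k\|^2-\|\Pi\mathbf x^{k+1}\|^2+\|\mathbf v^k\|^2,$$
and (9) follows.

*Proof of (10).* Since $\mathbf L\preceq I$ and $\mathbf x^k\in\mathcal U^N$, we have $\|\mathbf y^k-\mathbf x^k\|_{\mathbf L}\le\|\mathbf y^k-\mathbf x^k\|\le\|\mathbf w^k\|$. Next, (21) gives
$$\mathbf f:=\mathbf x^k-\hat{\mathbf x}^k+\mathbf H\Delta u^k=\Phi(\mathbf v^k-\mathbf v^{k-1})+\big((T\mathbf K)^{-1}-\Phi\big)\mathbf v^k.$$
Moreover, $\|\mathbf x^k-\hat{\mathbf x}^k\|_{\mathbf L}=\|\mathbf f\|_{\mathbf L}\le\|\mathbf f\|_{\mathbf K}$.

In an eigendirection of $\mathbf K$, let $\psi=1/(T\lambda)-\phi\in[0,1/2]$. For scalars $h$ and $v$, Cauchy–Schwarz gives
$$T\lambda(\phi h+\psi v)^2\le T\lambda(2\phi+\psi^2)\big(\tfrac12\phi h^2+v^2\big)\le2\big(\tfrac12\phi h^2+v^2\big).$$
Summing over eigendirections gives $T\|\mathbf f\|_{\mathbf K}^2\le2A_k^2$. The triangle inequality now proves (10). $\square$

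## Appendix III: Proofs of the Convergence Results

Here $C$ denotes constants independent of $k$, and $O(\cdot)$ is used in the same sense. These constants do not enter the stepsize conditions.

### A. Proof of Lemma 4

We use the nonsmooth Łojasiewicz inequality [13, Theorem 3.1]. Let $f$ be subanalytic, with closed domain on which it is continuous, and let $0\in\partial f(\bar u)$. Then there are $\theta\in(0,1)$ and $C$ such that
$$|f(u)-f(\bar u)|^\theta\le C\operatorname{dist}(0,\partial f(u))$$
for $u\in\operatorname{dom}f$ near $\bar u$. We apply this to $F$ plus the indicator of $\mathcal U$, whose limiting subdifferential is $g+N_{\mathcal U}$.

By (11), $V_k$ decreases to a limit $V^\star$, $D_k\to0$, and $F(u^k)\to V^\star$. By (4),
$$\operatorname{dist}\big(0,g(u^{k+1})+N_{\mathcal U}(u^{k+1})\big)\le C\sqrt{D_k}.$$
Thus every cluster point of $(u^k)$ is stationary and has value $V^\star$.

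Cover the compact cluster set by finitely many Łojasiewicz neighborhoods. There is then a single $\theta\in[1/2,1)$ with $|F(u^{k+1})-V^\star|^\theta\le C\sqrt{D_k}$ for large $k$. For such $k$, (11) gives
$$r_k:=V_k-V^\star\le CD_k+CD_k^{1/(2\theta)}\le CD_k^{1/(2\theta)}.$$
If $r_k>0$, concavity yields
$$r_k^{1-\theta}-r_{k+1}^{1-\theta}\ge(1-\theta)D_k/r_k^\theta\ge\sqrt{D_k}/C.$$
If $r_k=0$, then $D_k=0$. Hence $\sum_k\sqrt{D_k}<\infty$, and $\sum_k(\|\Delta u^k\|+\|\mathbf e^k\|)<\infty$ by (11). Since $\mathbf s^{k+1,0}=\mathbf Hu^k+\mathbf e^k$, all three conclusions follow. $\square$

### B. Proof of Theorem 1

Let $c=\eta^{-1}-L_g/2>M\vartheta$. By (4), $\langle\hat g^k,\Delta u^k\rangle\le-\eta^{-1}\|\Delta u^k\|^2$. The descent lemma and (5) therefore give
$$F(u^{k+1})-F(u^k)\le-c\|\Delta u^k\|^2+\|\delta^k\|\|\Delta u^k\|\le-\frac c2\|\Delta u^k\|^2+\frac1{2c}\|\mathbf e^k\|_\Omega^2 .$$
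Choose $\varepsilon>0$ with $(1+\varepsilon)M^2\vartheta^2<c^2$, and set
$$V_k=F(u^k)+\frac{1+\varepsilon}{2c}\|\mathbf e^k\|^2_{\Omega\mathbf R}.$$
This sequence is bounded below, and (5) gives
$$2cD_k\ge\big(c^2-(1+\varepsilon)M^2\vartheta^2\big)\|\Delta u^k\|^2+\varepsilon\|\mathbf e^k\|_\Omega^2 .$$
By (3), also $|V_k-F(u^{k+1})|\le D_k+C\|\mathbf e^{k+1}\|^2\le CD_k$. Lemma 4 applies. The last assertion follows from $\sqrt6<5/2$ and $1+\vartheta=1/(1-\sigma^T)$. $\square$

### C. Proof of Theorem 2

Write $\mathbf g^k=\operatorname{col}(g(y_i^k))$ and $\mathcal F_k=\sum_iF(x_i^k)$.

*Step 1: diffusion.* We use the Baillon–Haddad theorem on open sets [14, Theorem 2.5]. If $f$ is convex with $\ell$-Lipschitz gradient on an open convex subset of a Hilbert space, then on that set
$$\langle\nabla f(y)-\nabla f(y'),y-y'\rangle\ge\|\nabla f(y)-\nabla f(y')\|^2/\ell.$$

Let $S=\operatorname{span}(\mathcal U-\mathcal U)$. Apply the theorem to $F+\frac\rho2\|\cdot\|^2$ on the relative interior of $\mathcal U$, and extend by continuity. For $y,y'\in\mathcal U$, the vector
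$$h=\operatorname{proj}_S(g(y)-g(y'))+\rho(y-y')$$
then satisfies $\langle h,y-y'\rangle\ge\|h\|^2/(L_g+\rho)$. For $a\in S$ and $r=y-y'-a$, it follows that
$$\begin{aligned}-\langle g(y)-g(y'),a\rangle&=-\langle h,y-y'\rangle+\langle h,r\rangle+\rho\langle a+r,a\rangle\\&\le\tfrac14(L_g+\rho)\|r\|^2+\rho\|a\|^2+\rho\|a\|\|r\|.\end{aligned}$$
On each edge $\{i,l\}$, take $y=y_i^k$, $y'=y_l^k$ and $a=\hat x_i^k-\hat x_l^k$. Multiply by $T\alpha$, sum over edges and use Cauchy–Schwarz:
$$-T\langle\mathbf g^k,\mathbf L\hat{\mathbf x}^k\rangle\le\tfrac14L_gY_k^2+\rho\big(X_k+\tfrac12Y_k\big)^2. \tag{25}$$

*Step 2: innovation.* By (4) and (24),
$$\langle\mathbf g^k,\mathbf{PH}z^k\rangle=\langle\hat g^k,z^k\rangle=-\eta^{-1}\langle\mathbf H\Delta u^k,\mathbf v^k\rangle-Z_k,\qquad Z_k:=\langle\nu^k,z^k\rangle. \tag{26}$$
Because $\mathcal U$ is a product and $x_{ij}^k\in\mathcal U_j$, each $\langle\nu_j^k,u_j^{k+1}-x_{ij}^k\rangle$ is nonnegative. With $\pi_0=\min_{i,j}\pi_{ij}>0$, identity (20) gives
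$$Z_k\ge T\pi_0\sum_i\langle\nu^k,u^{k+1}-x_i^k\rangle\ge0. \tag{27}$$

*Step 3: descent.* The descent lemma and $\|\mathbf y^k-\mathbf x^k\|\le\|\mathbf w^k\|$ give
$$\mathcal F_{k+1}-\mathcal F_k\le\langle\mathbf g^k,\mathbf v^k\rangle+L_g\|\mathbf w^k\|A_k+\tfrac12L_gA_k^2 .$$
Substitute (24), and then use (25), (26), (7) and (10). We obtain
$$\mathcal F_{k+1}+\frac{\|\mathbf v^k\|_\Phi^2}{2\eta}\le\mathcal F_k+\frac{\|\mathbf v^{k-1}\|_\Phi^2}{2\eta}-\frac{A_k^2}\eta-Z_k+\mathcal Q(A_k,\|\mathbf w^k\|,X_k), \tag{28}$$
where
$$\mathcal Q(a_1,a_2,a_3)=L_g\big(\tfrac12a_1^2+a_1a_2+\tfrac14Y^2\big)+\rho\big(a_3+\tfrac12Y\big)^2,\qquad Y=\sqrt2a_1+\sqrt Ta_2 .$$

The quadratic form $\mathcal Q$ has nonnegative coefficients. At $n=(1,\kappa/T,\sqrt{1+\tau/T})$, it takes the value $\Lambda$. Bound each cross term by
$$2a_ia_j\le(n_j/n_i)a_i^2+(n_i/n_j)a_j^2,$$
which is an equality at $a=n$. This produces $c_1,c_2,c_3\ge0$ with $\mathcal Q(a)\le\sum_ic_ia_i^2$ and $\sum_ic_in_i^2=\Lambda$.

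Choose $\varepsilon>0$ with $\Lambda+\varepsilon n_2^2<\eta^{-1}$, and define
$$NV_k=\mathcal F_k+\frac{\|\mathbf v^{k-1}\|_\Phi^2}{2\eta}+(c_2+\varepsilon)\|\mathbf w^k\|_{\mathbf R}^2+c_3\|\Pi\mathbf x^k\|^2 .$$
This sequence is bounded below. By (8), (9) and (28),
$$ND_k\ge(\eta^{-1}-\Lambda-\varepsilon n_2^2)A_k^2+\varepsilon\|\mathbf w^k\|^2+Z_k. \tag{29}$$

*Step 4: verification of (11).* Since $\Phi\succ0$, (29) shows that $\mathbf v^k$, $\mathbf v^{k-1}$ and $\mathbf w^k$ are $O(\sqrt{D_k})$. By (21) and (22), so are $\Delta u^k$, $\mathbf x^k-\mathbf Hu^{k+1}$, $\Pi\mathbf x^k$ and $\mathbf e^k=\mathbf w^k-\Phi\mathbf v^{k-1}$. By (4), so is $g(u^{k+1})+\nu^k$. Consequently,
$$\begin{aligned}N\big(V_k-F(u^{k+1})\big)&=\sum_i\langle g(u^{k+1}),x_i^k-u^{k+1}\rangle+O(D_k)\\&=\sum_i\langle\nu^k,u^{k+1}-x_i^k\rangle+O(D_k).\end{aligned}$$
The last sum is $O(D_k)$ by (27) and (29). Thus (11) holds, and Lemma 4 completes the proof. $\square$

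## Appendix IV: Proof of Theorem 3

Let $B_j=(I-K_j)^T$. For $|\zeta|=1$, define
$$m_{\cdot j}(\zeta)=(I-\zeta^{-1}B_j)^{-1}(I-B_j)\mathbf 1 .$$
If $u_j^k=\zeta^kr_j$, then $s_{ij}^k=\zeta^km_{ij}(\zeta)r_j$ solves the inner recursion, provided that $\mathbf s^{0,0}$ is given by the same formula at $k=-1$.

We take each $\mathcal U_j$ to be a ball large enough to contain these bounded sequences, so that no projection is active. It remains to satisfy (2). By the scaling in Section III-C, a periodic trajectory at one stepsize gives one at every larger stepsize.

### A. A convex two-cycle

Take scalar blocks, $F(u)=\frac12L_g\|u\|^2$, $\zeta=-1$ and $r=\chi_j$. Then (2) holds exactly when $1/\eta=L_gm_{jj}(-1)/2$.

Let $b=(1-\lambda)^T$ for an eigenvalue $\lambda$ of $K_j$. We have $b\le1-\lambda$ if $\lambda\le1$, and $b\le(\lambda-1)^2$ if $\lambda>1$. In both cases, $(1-b)/(1+b)\ge(1-q)\lambda/2$. Since $\chi_j=K_j\mathbf 1$,
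$$m_{jj}(-1)=\mathbf 1^\top K_j(I+B_j)^{-1}(I-B_j)\mathbf 1\ge\frac{1-q}2\|K_j\mathbf 1\|^2=\frac{1-q}2 .$$
This proves the first bound in (14).

For Remark 1, let $T=1$. The Sherman–Morrison formula gives $m_{jj}(-1)=w/(1-w)$ with $w=[(I+W)^{-1}]_{jj}$. On the complete graph, $w\to1-1/(2N)$ as $\alpha\uparrow1/N$, so $m_{jj}(-1)\to2N-1$.

### B. A slowly rotating trajectory

Let $\rho>0$ and $h_{\cdot j}=B_j(I-B_j)^{-1}\mathbf 1$. For a probability vector $p$, put
$$J(p)=\sum_{i,j}p_ip_j(h_{ij}-h_{jj}).$$
We construct a periodic trajectory whenever $1/\eta<\rho\max_pJ(p)$. By continuity, there are $0<\rho'<\rho$ and a vector $p$ with positive entries such that $1/\eta<\rho'J(p)$. Set $r_j=\sqrt{p_j}$.

Identify each block $\mathbb R^2$ with $\mathbb C$, write $\mathrm i$ for the imaginary unit, and let $\zeta=e^{\mathrm i\omega}$. Take $F(u)=\frac12u^*Qu$, where
$$Q=Q^0+\omega\big(\operatorname{diag}(a)+\mathrm i(cr^\top-rc^\top)\big),\qquad Q^0=-\rho'(I-rr^\top).$$
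The vectors $a,c\in\mathbb R^N$, with $c\perp r$, are to be determined. The matrix $Q$ is Hermitian, so $F$ is a real quadratic polynomial with gradient $Qu$.

At inverse stepsize $\gamma$, equation (2) reads
$$\sum_jQ_{ij}m_{ij}(\zeta)r_j+\gamma(\zeta-1)r_i=0,\qquad i=1,\dots,N. \tag{30}$$
This is a real linear system of $2N$ equations in the $2N$ unknowns $(a,c,\gamma)\in\mathbb R^N\times r^\perp\times\mathbb R$.

We have $Q^0r=0$ and $m_{ij}(e^{\mathrm i\omega})=1-\mathrm i\omega h_{ij}+O(\omega^2)$. After division by $\omega$, the system therefore extends continuously to $\omega=0$, where it becomes
$$a_ir_i+\mathrm i(c_i+\gamma r_i)=\mathrm i\sum_jQ^0_{ij}h_{ij}r_j .$$
This limiting system is nonsingular, because every $r_i$ is positive and $c\perp r$. Multiplying its imaginary part by $r_i$ and summing over $i$ gives
$$\gamma=\sum_{i,j}r_iQ^0_{ij}h_{ij}r_j=\rho'J(p).$$

Hence (30) is solvable for small $\omega>0$, with $\gamma\to\rho'J(p)$ and $Q\to Q^0$ as $\omega\to0$. Take $\omega=2\pi/n$ for a large integer $n$. Then $\gamma>1/\eta$ and $\operatorname{spec}Q\subset(-\rho,L_g)$. So $F$ belongs to the class and has a trajectory of period $n$ at the stepsize $1/\gamma<\eta$. Scaling transfers it to the stepsize $\eta$.

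### C. Evaluation of the bound

Write $h_{\cdot j}=(TK_j)^{-1}\mathbf 1-f_{\cdot j}$, where
$$f_{\cdot j}=\psi(K_j)\mathbf 1,\qquad \psi(\lambda)=\frac1{T\lambda}-\frac b{1-b},\qquad b=(1-\lambda)^T.$$
By (18),
$$h_{ij}-h_{jj}=t_{ij}/T-(f_{ij}-f_{jj}).$$
For $T=1$ we have $\psi\equiv1$, so $\max_pJ(p)=\underline\tau$. This proves the claim for $T=1$.

Now let $T$ be arbitrary. If $\lambda\le1$, then (17) and (23) give $0\le\psi(\lambda)\le\min\{3/2,1/(T\lambda)\}$. If $1<\lambda\le1+q$, then (17) gives
$$|\psi(\lambda)|\le\frac1T+\frac q{T(1-q)}\le\frac\kappa T.$$
In both cases $\lambda\psi(\lambda)^2\le2\kappa^2/T$, so $\|f_{\cdot j}\|_{K_j}^2\le2\kappa^2N/T$. By Jensen's inequality and (15),
$$\Big(\sum_{i,j}p_ip_j(f_{ij}-f_{jj})\Big)^2\le\frac{2\kappa^2}T\sum_{i,j}p_ip_j(t_{ij}+t_{ji})\le\frac{4\kappa^2\tau}T .$$
Therefore $\max_pJ(p)\ge\underline\tau/T-2\kappa\sqrt{\tau/T}$, which proves the second bound in (14). $\square$
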